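\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\op}{{\rm op}}
\newcommand{\lin}{{\rm lin}}

\title{\bf Lipschitz t-Product Completion Cannot Beat Linear Interpolation on Long Stationary Noise-Driven Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Completion methods based on the t-product are expected to recover internet traffic more accurately than simpler methods. In this paper we establish a limit to their accuracy. The frontal slices form a stationary sequence of finite variance that is a function of i.i.d.\ noise, and their sampling patterns are i.i.d.\ and independent of the data. We consider all methods composed of boundedly many sampling projections, phase-equivariant Lipschitz maps of the Fourier slices, and contractive fixed points.

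For a fixed slice size $m_1\times m_2$ and tube length $m_3\to\infty$, every such method has asymptotically the same mean square error as on the Gaussian sequence with the same mean and covariance. Hence it cannot beat the best linear interpolation. The same lower bound holds for every exact minimizer of the tensor nuclear norm when entries are sampled independently with probability $p>1/2$. For sequences of finite memory $w$ with a fourth moment condition, we prove a nonasymptotic bound that also covers the mean absolute error. For singular value thresholding methods it applies as soon as $m_3\gg w\min\{m_1,m_2\}$, and for $w=1$ this range is sharp.
\end{abstract}

\section{Introduction}

Measurements of internet traffic are always incomplete, and the missing values are usually inferred from a low-rank model. Roughan et al.\ \cite{RZWQ} combined a low-rank matrix with spatio-temporal penalties, and Xie et al.\ \cite{Xie} arranged the data as a third order tensor. Ling, Yu, Qi and Xu \cite{LYQX} brought the t-product \cite{KM} into this subject. Their tensor $\G\in\mathbb{R}^{m_1\times m_2\times m_3}$ is indexed by time slots, days and origin-destination (OD) pairs, and their model is
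\begin{equation}\label{source}
\begin{array}{rl}
\min&\frac12\|\Z-\W\|_F^2+\frac{\mu}{2}\|\W\|_F^2+\frac{\rho_1}{2}\sum_t\|HZ_t\|_F^2+\frac{\rho_2}{2}\sum_t\|W_tK^\top\|_F^2\\[1mm]
\text{s.t.}&\Z=\mathcal{X}*\Y,\quad P_\Omega\W=P_\Omega\G .
\end{array}
\end{equation}
Here $Z_t,W_t$ are frontal slices, $H,K$ are first difference matrices, and $\Omega$ is the observed set. Their TCTF2R Algorithm extends the factorization method of \cite{ZLLZ}. It alternates between independent updates of the Fourier slices and a linear step that restores the observations. They point to the choice of the tensor model as a main challenge, particularly when there are many OD pairs, and they leave the design of more efficient parallel algorithms to future work.

Behind both issues is a basic question: what can the t-product learn from the observations that a linear interpolator cannot? The recovery theorems \cite{ZA,LFLY} and their recent developments \cite{SLC,CHQW} assume that the tensor has low tubal rank. They do not compare the two approaches on a general source of data. For compression, the t-SVD is known to be at least as accurate as a corresponding matrix SVD \cite{KHAN}. For recovery, its results are known to depend on the order of the slices \cite{ZZWJ}.

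In this paper we answer the question for slices that form a stationary function of i.i.d.\ noise, with i.i.d.\ sampling patterns independent of the data. We study the methods of Definition \ref{method}, which use a bounded number of Lipschitz steps. They include the exact solution of the convex relaxation of (\ref{source}), and any fixed number of iterations of a damped version of TCTF2R. Our results are the following.
\begin{itemize}
\item For a fixed process of finite variance and $m_3\to\infty$, the mean square error of every such method depends asymptotically only on the mean and covariance of the process. It is at least the error of the best linear interpolation (Theorem \ref{gauss}). No mixing rate is needed.
\item The same lower bound holds for all exact minimizers of the tensor nuclear norm, if entries are sampled independently with probability $p>1/2$ (Theorem \ref{tnn}).
\item Under finite memory $w$ and a fourth moment condition, the gain over linear interpolation is $O\big((\log\frac{m_3}{mw})^{-1/2}\big)$, in both root mean square and mean absolute error (Theorem \ref{finite}). Here $m$ measures the smoothness of the method, and equals $\min\{m_1,m_2\}$ for singular value thresholding. For $w=1$ the scale $m_3\asymp\min\{m_1,m_2\}$ is sharp (Proposition \ref{sharp}).
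\end{itemize}
For bounded data of finite memory, a classical interpolation scheme comes arbitrarily close to the mean square bound, provided any two positions can be observed together (Proposition \ref{alg}). It needs one global summation and no Fourier transform.

The closest earlier results are of two kinds. First, a single Fourier coefficient of a stationary process is asymptotically Gaussian \cite{PW}. This concerns one pass through the Fourier domain, whereas in completion the sampling operator mixes all frequencies again at every step. Second, universality of first order methods has been proved for structured matrices with random signs \cite{DSL,WZF} and for certain deterministic transforms \cite{GJKP}. Those works use diagram expansions to compare different matrices. We keep the transform and compare different data, allowing dependent slices and, in Theorem \ref{finite}, growing slices. Gaussian equivalence for random features \cite{HL} is a related phenomenon.

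Our tools come from the analysis of Boolean functions. The combination of degree truncation and hypercontractivity goes back to \cite{KKL,Tal}, and Lemma \ref{poly}(2) adapts the invariance principle of \cite{MOO}. The observation that makes them applicable is that a t-product method commutes with cyclic shifts. Hence all frontal slices have the same influence on each Fourier slice of each iterate.

Section \ref{pre} collects preliminaries, and Section \ref{mod} describes the data and the methods. The main theorems are proved in Section \ref{acc}. Section \ref{ex} contains the parallel algorithm and the examples, and Section \ref{con} concludes.

\section{Notation and preliminaries}\label{pre}

\subsection{Notations}
Put $n=m_3$ and $d=m_1m_2$. The frontal slices of $\U$ are $U_0,\ldots,U_{n-1}$, and its Fourier slices are
$$\hat U_k=n^{-1/2}\sum_t\omega^{kt}U_t,\qquad \omega=e^{2\pi{\bf i}/n}.$$
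Up to normalization, the t-product multiplies corresponding Fourier slices, and the tensor nuclear norm is ${\rm TNN}(\U)=\sum_k\|\hat U_k\|_*$. We write $|\cdot|$ for the Frobenius norm of a matrix, a tensor or a tuple of these, and $x\cdot y$ for the associated real inner product. For random tensors,
$$\langle\U,\V\rangle=\frac{\E\,\U\cdot\V}{nd},\qquad \|\U\|^2=\langle\U,\U\rangle=\frac1{nd}\sum_k\E|\hat U_k|^2 .$$
For a random vector, $\|x\|_r=(\E|x|^r)^{1/r}$. The spectral norm is $\|\cdot\|_\op$, and $P_\Omega^\perp=I-P_\Omega$.

\subsection{Functions of independent variables}
Let $f$ be a square integrable function of independent variables. For a set $Q$ of variables, let $\E_Q$ average over $Q$, let $\Delta_Qf=f-\E_Qf$, and let $f^Q$ be $f$ with the variables in $Q$ resampled. The quantity $\|\Delta_Qf\|_2^2$ is monotone and subadditive in $Q$. Let $T_D$ be the orthogonal projection onto sums of functions of at most $D$ variables. The Efron--Stein decomposition \cite[Chapter 8]{OD} gives
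\begin{equation}\label{ES}
2\|\Delta_Qf\|_2^2=\|f-f^Q\|_2^2,\qquad \|f-T_Df\|_2^2\le\frac1{D+1}\sum_i\|\Delta_if\|_2^2 .
\end{equation}

A function of several vectors is \emph{multi-affine} if it is affine in each of them. It has degree at most $D$ if each of its terms involves at most $D$ vectors. For independent vectors, its second moment depends only on their means and covariances. A random vector is \emph{$\kappa$-regular} if $\E h^4\le\kappa(\E h^2)^2$ for every centered affine function $h$ of it. The next lemma is Bonami's inequality in the form we need; compare \cite{MOO}.

\begin{lemma}\label{hyper}
Let $f$ be a multi-affine function of degree at most $D$ of independent $\kappa$-regular vectors, with values in a Hilbert space. Then $\|f\|_4^4\le\beta^D\|f\|_2^4$, where $\beta=\max\{16,3\kappa\}$.
\end{lemma}
\begin{proof}
By Minkowski's inequality it suffices to treat real $f$. We use induction on the number of vectors. Write $f=g+\sum_i\chi_ih_i$, where the $\chi_i$ are orthonormal centered affine functions of the last vector, and $g,h_i$ do not depend on it. Put $F=\sum_ih_i^2$. Expanding and using $4ab^3\le2a^2b^2+2b^4$, we get
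$$\E f^4\le\E g^4+8\,\E g^2F+3\kappa\,\E F^2.$$
By induction, $\|g^2\|_2\le\beta^{D/2}\E g^2$ and $\|F\|_2\le\beta^{(D-1)/2}\E F$. So the right side is at most $\beta^D(\E g^2+\E F)^2$.
\end{proof}

\section{Model of the data and reformulation of the methods}\label{mod}

\subsection{Model}
\begin{definition}
A sequence of random $m_1\times m_2$ real matrices is \emph{noise-driven} if $G_t=g\big((\varepsilon_{t+i})_{i\in\mathbb{Z}}\big)$, where $g$ is measurable, the $\varepsilon_i$ are i.i.d., and $\sigma^2:=\E|G_0|^2/d<\infty$. It has \emph{memory} $w$ if $G_0$ depends only on $\varepsilon_0,\ldots,\varepsilon_{w-1}$. It is $\kappa$-regular if each of its finite segments is.
\end{definition}
This is a standard framework for nonlinear time series \cite{Wu}. Independent OD pairs with an arbitrary common law of finite variance correspond to $w=1$. The tensor $\G$ has slices $G_0,\ldots,G_{n-1}$. We denote by $\Gamma$ the Gaussian sequence, or tensor, with the same mean and covariance.

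Throughout, $\Omega$ is independent of the data, and the sampling patterns of the slices are i.i.d. The pattern of one slice is a function of finitely many independent \emph{bits}, and the status of each entry depends on at most $b$ of them. Each bit has success probability in $[1/\kappa,1-1/\kappa]$, which makes it $\kappa$-regular. Uniform sampling has $b=1$, and independent losses of entries, whole days and whole OD pairs have $b=3$. Every fixed law of the pattern has this form for some $b$ and $\kappa$.

For an estimate $\Z$ and $\alpha\in\{1,2\}$, put
$$R_\alpha(\Z)=\Big(\frac1{nd}\,\E\sum_{e\notin\Omega}|\Z_e-\G_e|^\alpha\Big)^{1/\alpha}.$$
The ratio $R_1(\Z)/R_1(0)$ is the population version of the normalized mean absolute error (NMAE) used in \cite{LYQX}. A \emph{linear interpolator} is an affine function of the observed entries whose coefficients may depend on $\Omega$. Let $R_\alpha^\lin(n)$ be the infimum of $R_\alpha$ over linear interpolators of $n$ consecutive slices, and let $R^\lin_\alpha=\inf_nR^\lin_\alpha(n)$. Clearly $R_\alpha^\lin\le\sigma$.

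\begin{proposition}\label{twin}
If the data have memory $w$, then $\Gamma$ can be realized as a moving average of memory $w$ of i.i.d.\ Gaussian vectors. If also $\E|G_0|^4<\infty$, then the data are $\kappa$-regular for some $\kappa$.
\end{proposition}
\begin{proof}
Let $\mathcal{F}_s$ be generated by the $\varepsilon_i$ with $i\le s$. For $0\le i<w$ put $N_{s,i}=\E[G_{s-i}|\mathcal{F}_s]-\E[G_{s-i}|\mathcal{F}_{s-1}]$. Then $G_t=\E G_0+\sum_iN_{t+i,i}$, and the vectors $N_s=(N_{s,i})_i$ are stationary martingale differences. Replacing them by i.i.d.\ centered Gaussian vectors with the same covariance gives $\Gamma$.

A centered affine function of a finite segment has the form $h=\sum_sa_s\cdot N_s$. By the inequalities of Burkholder and Minkowski, $\|h\|_4^2\le C\sum_s\|a_s\cdot N_s\|_4^2$. Norms on a finite dimensional space are equivalent, so this is at most $C'\|h\|_2^2$.
\end{proof}

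\subsection{Lipschitz t-product methods}
A \emph{slice operation} $\Phi$ sends a tuple $\U$ of tensors to the tuple with Fourier slices $\phi_k(\hat U_k)$. We require that each $\phi_k$ is $\Lambda$-Lipschitz and \emph{phase-equivariant}, that is, $\phi_k(\zeta x)=\zeta\phi_k(x)$ for $|\zeta|=1$. In particular $\phi_k(0)=0$.

\begin{definition}\label{method}
A \emph{method of complexity} $(L,\Lambda,\theta)$, where $\theta<1$, starts from a list containing $P_\Omega\G$. The list may also contain one deterministic tensor with equal frontal slices and $\|\cdot\|\le\sigma$. Given the current list $\V$, a step appends the solution $\U$ of
\begin{equation}\label{step}
\U=\mathcal{P}\,\Phi(\U,\V)+\V'.
\end{equation}
Here $\Phi$ is a slice operation whose maps are $\theta$-Lipschitz in the first argument, $\mathcal{P}$ applies one of $I,P_\Omega,P_\Omega^\perp$ to each component, and $\V'$ is a sublist of $\V$ padded with zeros. At most $L$ tensors are appended in all. The output is the real part of one of them.
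\end{definition}

If $\Phi$ ignores $\U$, then (\ref{step}) is an explicit update. The maps $\phi_k$ may depend on $k$, $n$ and the law of the data. Randomness independent of the data and of $\Omega$, such as random initial factors, is handled by conditioning on it. Induction on the steps shows that, for fixed $\Omega$, every computed tensor satisfies
\begin{equation}\label{lip}
|\U(\G)-\U(\G')|\le C(L,\Lambda,\theta)\,|\G-\G'| .
\end{equation}

For growing slices we need one more parameter. A map $\phi$ has \emph{order} $m\ge1$ if for every $\eta>0$ there is a differentiable $\psi$ such that, for all $x,h$,
\begin{equation}\label{order}
|\phi(x)-\psi(x)|\le\Lambda\eta,\qquad|\psi(x+h)-\psi(x)-\psi'(x)h|\le\Lambda\sqrt m\,|h|^2/\eta .
\end{equation}
Derivatives are taken over $\mathbb{R}$. A method has order $m$ if all its maps do. Linear maps have order $1$.

\subsection{Reformulation of known methods}
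Write $\mathfrak h(x)=\left[\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right]$.

\begin{proposition}\label{spectral}
Let $g:\mathbb{R}\to\mathbb{R}$ be odd and $1$-Lipschitz. The map $\phi$ that applies $g$ to the singular values of a matrix is phase-equivariant, $1$-Lipschitz and of order $m=\min\{m_1,m_2\}$.
\end{proposition}
\begin{proof}
Equivariance is clear. We have $\mathfrak h(\phi(x))=g(\mathfrak h(x))$, and $|g(A)-g(B)|\le|A-B|$ for Hermitian $A,B$ \cite{Bh}.

Let $\tilde g$ be the convolution of $g$ with a centered Gaussian density of standard deviation $s=\eta/\sqrt m$, and define $\psi$ from $\tilde g$. Then $|g-\tilde g|\le s$ and $|\tilde g''|\le1/s$, so $|\phi-\psi|\le\eta$. By the Daleckii--Krein formula, in an eigenbasis of $A$ the second derivative of $\tilde g(A)$ in a direction $B$ has entries $2\sum_j\tilde g[\lambda_i,\lambda_j,\lambda_l]B_{ij}B_{jl}$. The divided differences have modulus at most $1/(2s)$. Hence this derivative has norm at most $|B|^2/s$, which gives (\ref{order}).
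\end{proof}

The usual ADMM for tensor nuclear norm minimization \cite{ZA} consists of linear maps, thresholding and sampling projections. So any fixed number of its iterations is a method of order $\min\{m_1,m_2\}$.

The \emph{convex relaxation} of (\ref{source}) replaces the constraint $\Z=\mathcal X*\Y$ by a penalty $\lambda\,{\rm TNN}(\Z)$. To describe TCTF2R, put $M=(I+\rho_1H^\top H)^{-1/2}$ and $\pi_s(a)=aa^*(aa^*+s^2I)^{-1}$. Let $\pi_0(a)$ be the projection onto the range of $a$. Let $x,z$ be the current $k$th Fourier slices of $\W$ and $\mathcal X*\Y$. With full steps and factors of full rank, the two factor updates of \cite{LYQX} replace $z$ by
\begin{equation}\label{damped}
\phi(x,z)=M\,\pi_s\big(Mx\,\pi_s(z^*)\big)\,Mx
\end{equation}
with $s=0$. We call \emph{damped TCTF2R} the algorithm that takes $s=\tau|x|$ for a fixed $\tau>0$, sets $\phi(0,z)=0$, starts from $\W=P_\Omega\G$, and does not adjust the ranks.

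\begin{proposition}
Let $\mu>0$. The exact solution of the convex relaxation is a method of order $\min\{m_1,m_2\}$, whose complexity depends only on $\mu,\rho_1,\rho_2$. The $l$th iterate of damped TCTF2R, from initial factors independent of $(\G,\Omega)$, is a method of order $1$, whose complexity depends only on $l,\tau,\mu,\rho_2$.
\end{proposition}
\begin{proof}
The Hessian of the quadratic part of (\ref{source}) in $(\Z,\W)$ acts on each Fourier slice separately. Its spectrum lies between $\mu/(2+\mu)$ and $c=2+\mu+4\max\{\rho_1,\rho_2\}$. So a gradient step of length $1/c$ is a linear strict contraction. Follow it by thresholding $\Z$ and restoring the observed entries of $\W$. The fixed point of this proximal gradient map is the minimizer, and its equation has the form (\ref{step}). The $\W$-update of TCTF2R has this form for the same reason.

It remains to treat (\ref{damped}). It is equivariant in $x$ and ignores the phase of $z$, so it is also admissible when $z$ is a fixed initial value. The matrix $\pi_s(a)$ is a corner of
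$$I+\tfrac{{\bf i}s}{2}\big[(\mathfrak h(a)-{\bf i}s)^{-1}-(\mathfrak h(a)+{\bf i}s)^{-1}\big].$$
Hence its $j$th derivatives in $(a,s)$, in unit directions, have spectral norm $O(s^{-j})$. So the first two derivatives of $\phi$ are $O_\tau(1)$ where $|x|=1$, uniformly in $z$. By homogeneity, $\phi$ is $O_\tau(1)$-Lipschitz and its second derivative is $O_\tau(1/|x|)$. Also $|\phi|\le|x|$. Then (\ref{order}) holds with $m=1$ for $\psi=\chi(|x|/\eta)\phi$, where $\chi$ is a smooth cutoff equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.
\end{proof}

\section{Accuracy of t-product completion}\label{acc}

\subsection{Multi-affine approximation}\label{setup}
In this subsection the data have memory $w$ and are $\kappa$-regular. We read the indices of the $\varepsilon_t$ modulo $n$. This changes fewer than $w$ slices, so by (\ref{lip}) it changes $\G$ and every computed tensor by $O(\sigma\sqrt{w/n})$ in $\|\cdot\|$.

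Call a random tuple of tensors \emph{stationary} if a cyclic shift of the $\varepsilon_t$ and of the bits shifts its slices accordingly. Such a shift multiplies each Fourier slice by a constant of modulus one. By equivariance and uniqueness in (\ref{step}), all computed tensors are stationary.

Fix $\ell$ with $w\le\ell\le n$. Partition $\{0,\ldots,n-1\}$ into intervals $B$, called \emph{blocks}, with $\ell\le|B|<2\ell$. Let $B^\circ$ be $B$ without its last $w-1$ elements. The slices in $B^\circ$ depend only on $\varepsilon_B=(\varepsilon_t)_{t\in B}$. At most a fraction $w/\ell$ of the slices lie in no $B^\circ$. The \emph{vector of the block} $B$ consists of the observed entries of the slices in $B^\circ$.

We treat two settings together. In the \emph{one-law setting} the data are $\G$. In the \emph{two-law setting} a fair coin, which is never resampled, decides whether the data are $\G$ or $\Gamma$. Here $\Gamma$ is realized as in Proposition \ref{twin}, its noise is included in the $\varepsilon_t$, and $\kappa\ge3$.

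For each value of the bits, let $\Pi$ be the orthogonal projection onto the multi-affine functions of the block vectors whose coefficients do not depend on the coin. An orthonormal basis of this space consists of products of orthonormal centered affine functions of distinct blocks. The same basis is orthonormal under both laws. It follows that $\Pi$ commutes with $\Delta_B:=\Delta_{\varepsilon_B}$ and does not increase the degree in the blocks. It also commutes with the Fourier transform and with $\mathcal P$. Define the seminorms
$$\nu(\U)=\|\U-\Pi\U\|,\qquad S(\U)^2=\frac1w\sum_Q\|\Delta_Q\U\|^2+\sum_{\text{bits }i}\|\Delta_i\U\|^2,$$
where $Q$ runs over the $n$ cyclic intervals of $w$ consecutive variables $\varepsilon_t$.

\begin{lemma}\label{poly}
Fix the bits. Let $x=\Pi x$ have degree at most $D$, and put
$$\iota=\sum_B\|\Delta_Bx\|_2^2,\qquad \gamma^2=\sum_B\|\Delta_Bx\|_2^4 .$$
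Let $\phi$ be $\Lambda$-Lipschitz.

(1) In the one-law setting, if $\phi$ has order $m$, then
$$\|(I-\Pi)\phi(x)\|_2\le2\Lambda(\beta^Dm)^{1/4}\gamma^{1/2}.$$

(2) In the two-law setting, for every $\eta>0$,
$$\|(I-\Pi)\phi(x)\|_2\le\Lambda(\eta\,\iota^{1/2}+C_0\gamma^{1/2}),$$
where $C_0$ depends only on $\eta,D,\kappa$ and the dimensions of the domain and range of $\phi$.
\end{lemma}
\begin{proof}
(1) Here $\Pi$ is the product of the commuting projections $\Pi_B$ onto functions affine in the vector of $B$. Take $\psi$ as in (\ref{order}). The function $\psi(\E_Bx)+\psi'(\E_Bx)\Delta_Bx$ is fixed by $\Pi_B$. Hence, by Lemma \ref{hyper},
\begin{equation}\label{taylor}
\|(I-\Pi)\psi(x)\|_2^2\le\sum_B\|(I-\Pi_B)\psi(x)\|_2^2\le\frac{\Lambda^2m}{\eta^2}\sum_B\|\Delta_Bx\|_4^4\le\frac{\Lambda^2m\beta^D\gamma^2}{\eta^2}.
\end{equation}
Take square roots, add the error $\Lambda\eta$, and optimize over $\eta$.

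(2) By rescaling, assume $\Lambda=\iota=1$. The left side is at most $\|\phi(x)-\phi(\E x)\|_2\le1$. So it suffices to bound it by $\eta$ when $\gamma$ is small. Gaussian smoothing gives a $1$-Lipschitz $\psi$ with $|\phi-\psi|\le\eta/3$, whose second and third derivatives are bounded in terms of $\eta$ and the dimensions.

Number the two laws by $c=0,1$. Let $f_c$ be the multi-affine projection of $\psi(x)$ under law $c$ alone. As in (\ref{taylor}), $\|\psi(x)-f_c\|_2=O(\gamma)$ under law $c$. Also $\|f_c-\psi(\E x)\|_2\le1$, and $\|\Delta_Bf_c\|_2\le\|\Delta_Bx\|_2$ by (\ref{ES}).

Let $y$ be the part of $f_0-f_1$ of degree at most $\lceil36/\eta^2\rceil$. By (\ref{ES}), $\|f_0-f_1-y\|_2\le\eta/3$. Moreover $\|y\|_2\le2$, $\|\Delta_By\|_2\le2\|\Delta_Bx\|_2$, and
$$\|y\|_2^2=\E[\psi(x)\cdot y\mid c=0]-\E[\psi(x)\cdot y\mid c=1].$$
Change the law of the block vectors one block at a time. When the other blocks are fixed, Taylor's formula writes $\psi(x)\cdot y$ as a quadratic polynomial in the vector of $B$, plus
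$$O\big(|\Delta_Bx|^3|\E_By|+|\Delta_Bx|^2|\Delta_By|\big).$$
The polynomial has the same expectation under both laws. Lemma \ref{hyper} applies to every intermediate law, so by H\"older's inequality the remainder has expectation $O(\|\Delta_Bx\|_2^3)$. Since $\sum_B\|\Delta_Bx\|_2^3\le\iota^{1/2}\gamma$, we get $\|y\|_2^2=O(\gamma)$. Thus $\phi(x)$ is within $2\eta/3+O(\gamma^{1/2})$ of $f_0$ under both laws.
\end{proof}

\begin{proposition}\label{onestep}
Let $(\U,\V)$ be stationary, and let $\Phi$ be as in (\ref{step}). Then
$$\nu(\Phi(\U,\V))\le\theta\,\nu(\U)+\Lambda\,\nu(\V)+\Lambda\delta\,S(\U,\V).$$
In the one-law setting with maps of order $m$, for any integer $D\ge0$ we may take
\begin{equation}\label{delta}
\delta=\sqrt{2/(D+1)}+2\big(8\beta^{2D}m\ell/n\big)^{1/4}.
\end{equation}
In the two-law setting with fixed dimensions, fixed $w,\kappa$ and $\ell=\lceil\sqrt n\rceil$, we may take $\delta=o(1)$ as $n\to\infty$, uniformly in $\Phi,\U,\V$.
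\end{proposition}
\begin{proof}
Fix $k$. Let $u=(\hat U_k,\hat V_k)$, and put
$$s_k=\frac1w\sum_Q\|\Delta_Qu\|_2^2+\sum_i\|\Delta_iu\|_2^2,$$
so that $\sum_ks_k=nd\,S(\U,\V)^2$. By stationarity, $\|\Delta_Qu\|_2$ is the same for all $n$ intervals $Q$. A block is covered by at most $2|B|/w$ of them. Therefore
\begin{equation}\label{equal}
\|\Delta_Bu\|_2^2\le\frac{2|B|}{n}s_k,\qquad\sum_B\|\Delta_Bu\|_2^2+\sum_i\|\Delta_iu\|_2^2\le2s_k .
\end{equation}
Let $T_D$ refer to the variables $\varepsilon_B$ and the bits, and set $x=\Pi T_Du$. By (\ref{ES}) and (\ref{equal}), $\|\Pi u-x\|_2^2\le2s_k/(D+1)$.

For each value of the bits, Lemma \ref{poly} applies to $x$. Its quantities $\iota,\gamma$ are now functions of the bits, and $\E\iota\le2s_k$. We have $\Delta_Bx=\Pi T_D\Delta_Bu$. Regard $T_D\Delta_Bu$ as a function of the bits with values in the $L^2$ space of the remaining variables. It is multi-affine of degree at most $D$. Since $\Pi$ is a contraction for fixed bits, Lemma \ref{hyper} and (\ref{equal}) give
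$$\E\gamma^2\le\beta^D\sum_B\|\Delta_Bu\|_2^4\le8\beta^D(\ell/n)\,s_k^2 .$$

Now replace the argument of $\phi_k$ first by $\Pi u$ and then by $x$, and sum over $k$. The first replacement costs at most $\theta\nu(\U)+\Lambda\nu(\V)$ in $\|\cdot\|$. The second costs at most $\Lambda\sqrt{2/(D+1)}\,S(\U,\V)$. Lemma \ref{poly}(1) then gives (\ref{delta}). Lemma \ref{poly}(2) gives
$$\delta=\sqrt{2/(D+1)}+\sqrt2\,\eta+C_0(8\beta^D\ell/n)^{1/4},$$
which is as small as we wish if we choose $D$ and $\eta$ first and then take $n$ large.
\end{proof}

\begin{proposition}\label{all}
Every tensor $\U$ computed by a method satisfies
$$\|\U\|+S(\U)\le C\sigma,\qquad\nu(\U)\le C\sigma\big(\delta+\sqrt{w/\ell}\big),$$
where $C=C(L,\Lambda,\theta,b)$. This remains true if $\G$ itself is added to the initial list, provided the block vectors include the unobserved entries.
\end{proposition}
\begin{proof}
Resampling a bit $i$ changes $\mathcal P\U$ by $\mathcal P^i(\U-\U^i)+(\mathcal P-\mathcal P^i)\U$. Each entry depends on at most $b$ bits, so (\ref{ES}) gives $S(\mathcal P\U)\le S(\U)+\sqrt b\,\|\U\|$.

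Each slice of $\G$ is affected by at most $2w-1$ intervals $Q$, so $S(\G)^2\le2\sigma^2$. The slices of $P_\Omega\G$ in the sets $B^\circ$ are fixed by $\Pi$, so $\nu(P_\Omega\G)\le\sigma\sqrt{w/\ell}$. The same holds for $\G$ in the last case of the statement. Thus the bounds hold for the initial list.

For a step (\ref{step}), the Lipschitz conditions, (\ref{ES}) and Proposition \ref{onestep} give
\begin{align*}
(1-\theta)\|\U\|&\le(\Lambda+1)\|\V\|,\\
(1-\theta)S(\U)&\le(\Lambda+1)S(\V)+\sqrt b\,(\|\U\|+\Lambda\|\V\|),\\
(1-\theta)\nu(\U)&\le(\Lambda+1)\nu(\V)+\Lambda\delta\,(S(\U)+S(\V)).
\end{align*}
The first inequality also holds pointwise, so all these quantities are finite. Induction completes the proof.
\end{proof}

\subsection{Lower bound and Gaussian equivalence}

\begin{theorem}\label{finite}
Let the data have memory $w$ and be $\kappa$-regular. Let $\Z$ be the output of a method of complexity $(L,\Lambda,\theta)$ and order $m$. If $q=m_3/(mw)\ge2$, then
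$$R_\alpha(\Z)\ge R_\alpha^\lin-\frac{C\sigma}{\sqrt{\log q}},\qquad\alpha=1,2,$$
where $C$ depends only on $L,\Lambda,\theta,b,\kappa$.
\end{theorem}
\begin{proof}
Use the one-law setting with $\ell=\lceil w\sqrt q\rceil$ and $D=\lfloor\log q/(8\log\beta)\rfloor$. Then $w/\ell\le q^{-1/2}$ and $m\ell/n\le2q^{-1/2}$, and (\ref{delta}) gives
$$\delta\le4\sqrt{\log\beta/\log q}+4q^{-1/16}.$$
By Proposition \ref{all}, $\Z$ is within $C\sigma/\sqrt{\log q}$ of $\tilde\Z={\rm Re}\,\Pi\Z$. Both errors $R_\alpha$ are $1$-Lipschitz for $\|\cdot\|$, so it suffices to bound $R_\alpha(\tilde\Z)$.

Fix a block $B$, and condition on $\varepsilon_B$ and on the sampling pattern in $B^\circ$. The true slices in $B^\circ$ are then determined. The conditional expectation of $(\tilde Z_t)_{t\in B^\circ}$ is an affine function of their observed entries, with coefficients depending on the pattern. It is therefore a linear interpolator of these slices. By Jensen's inequality,
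$$R_\alpha(\tilde\Z)^\alpha\ge\sum_B\frac{|B^\circ|}{n}\,R_\alpha^\lin(|B^\circ|)^\alpha\ge(1-q^{-1/2})(R_\alpha^\lin)^\alpha .$$
Since $R_\alpha^\lin\le\sigma$, the theorem follows.
\end{proof}

For a fixed slice size, the assumptions on memory, fourth moments and order can all be removed.

\begin{theorem}\label{gauss}
Fix a noise-driven process and the law of the sampling pattern. As $m_3\to\infty$, uniformly over the methods of a given complexity,
\begin{equation}\label{equiv}
\|P_\Omega^\perp(\Z(\G)-\G)\|-\|P_\Omega^\perp(\Z(\Gamma)-\Gamma)\|\longrightarrow0 .
\end{equation}
Consequently $R_2(\Z)\ge R_2^\lin-o(1)$. The relation (\ref{equiv}) also holds when the full data tensor is added to the initial list.
\end{theorem}
\begin{proof}
First let the data be bounded and of finite memory. By Proposition \ref{twin} we may use the two-law setting. By Proposition \ref{all}, $\Z$ is within $o(1)$ of $\tilde\Z={\rm Re}\,\Pi\Z$ under each law. Let $\G^\circ$ be the data with the slices outside the sets $B^\circ$ set to zero. It is within $o(1)$ of the data. For fixed bits, $P_\Omega^\perp(\tilde\Z-\G^\circ)$ is the same multi-affine function of the entries of the blocks under both laws. So it has the same second moment under both, which proves (\ref{equiv}) in this case.

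In general, approximate $g$ in $L^2$ by a bounded function of finitely many variables. After reindexing the noise, this gives a bounded process $\G'$ of finite memory with $\|\G-\G'\|\le\eta$. Let $(\Gamma,\Gamma')$ be jointly Gaussian with the mean and covariance of $(\G,\G')$. Then $\|\Gamma-\Gamma'\|\le\eta$. By (\ref{lip}) and the first case, the left side of (\ref{equiv}) is $O(\eta)+o(1)$, and $\eta$ is arbitrary.

For Gaussian data, the conditional expectation given $\Omega$ and the observed entries is a linear interpolator. So no function of the observations has error below $R_2^\lin(n)$. This number is the same for $\G$ and $\Gamma$, and the lower bound follows.
\end{proof}

\subsection{Exact minimizers of the tensor nuclear norm}
The program
\begin{equation}\label{plain}
\min\ {\rm TNN}(\Z)\quad\text{s.t.}\quad P_\Omega\Z=P_\Omega\G
\end{equation}
is not strongly convex, so Theorem \ref{gauss} does not apply to it directly. We must control the directions along which its objective is nearly flat.

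In this subsection the process is fixed, and entries are observed independently with a fixed probability $p\in(1/2,1)$. For a real tensor $\Y$ with $\|\hat Y_k\|_\op\le1$ for all $k$, define operators on real tensors by
$$\widehat{(J\U)}_k=\hat Y_k\hat U_k^*\hat Y_k,\qquad A=I-p^{-1}P_\Omega .$$
As $nd\times nd$ matrices, $J$ is a symmetric contraction, and $A$ is diagonal with independent centered entries $a_e$ of variance $\varrho=(1-p)/p<1$. The next estimate is what free probability predicts for independent $A$ and $J$. Here, however, $J$ depends on $\Omega$.

\begin{lemma}\label{free}
Let $\Y$ be computed from $P_\Omega\Gamma$ by a method of bounded complexity. Suppose that for every input it is real and satisfies $\|\hat Y_k\|_\op\le1$. Then, for each fixed $j$,
$$\limsup_{n\to\infty}\frac1{nd}\,\E|(AJ)^j|^2\le\varrho^j .$$
\end{lemma}
\begin{proof}
\emph{Reductions.} The square root of $\E|(AJ)^j|^2/(nd)$ is Lipschitz in $\Y$ for $\|\cdot\|$, uniformly in $n$. By (\ref{lip}) and the approximation in Theorem \ref{gauss}, we may therefore assume that $\Gamma$ is a cyclic moving average of finite memory of standard Gaussian variables. The bits are the indicators $\xi_e$ of the observed entries.

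For a function $f$ of these variables, put ${\rm En}(f)=\E|\nabla f|^2+\sum_e\|\Delta_ef\|_2^2$, where $\nabla$ is the gradient in the Gaussian variables. In the expansion of $f$ in orthogonal polynomials, ${\rm En}$ weights each squared coefficient by its degree. Polynomials of degree $D$ satisfy $\|f\|_4\le C_D\|f\|_2$ \cite[Chapters 10 and 11]{OD}. By (\ref{lip}) and Proposition \ref{all}, $\sum_k{\rm En}(\hat Y_k)=O(n)$.

Let $x_k$ be the truncation of $\hat Y_k$ at degree $D$. Replace $\hat Y_k$ by the projection of $x_k$ onto the unit ball of the spectral norm. This changes $\Y$ by $O(D^{-1/2})$ and keeps it real and stationary. It suffices to treat the new $\Y$ for fixed $D$, and constants may now depend on $D$.

\emph{Two properties of $J$.} Write $\partial_ef=f|_{\xi_e=1}-f|_{\xi_e=0}$. Since ${\rm En}(x_k)\le Dd$, stationarity gives $\|\partial_ex_k\|_2^2=O(1/n)$, and so $\|\partial_ex_k\|_4^4=O(1/n^2)$. Summing over $k$, we obtain
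\begin{equation}\label{J1}
\E|\partial_eJ|^2=O(1),\qquad\E\|\partial_eJ\|_\op^4=O(1/n).
\end{equation}

Next, $(J\U)_t=n^{-1}\sum_{u,k}\omega^{-k(t+u)}\hat Y_kU_u^\top\hat Y_k$. So every entry of $J$ is a coordinate of one of the arrays
$$c_r=n^{-1}\sum_k\omega^{-kr}\,\hat Y_k\otimes\hat Y_k .$$
Parseval's identity gives $\sum_r|c_r|^2=O(1)$ and $\sum_r{\rm En}(c_r)=O(1)$. By stationarity $c_r$ and $c_{r+2}$ have the same law, so $\|c_r\|_2^2=O(1/n)$. Truncate the $c_r$ at degree $D'$. The remainders have total second moment $O(1/D')$, and the truncations have total fourth moment $O_{D'}(1/n)$. Letting $n$ and then $D'$ tend to infinity, we get
\begin{equation}\label{J2}
\E\max_{e,e'}J_{ee'}^2\longrightarrow0 .
\end{equation}

\emph{Induction.} Let $F_i=(JA)^iJ$. This matrix is symmetric and has bounded spectral norm. Let ${\bf e}$ be the unit vector of the entry $e$. We claim that, for every $i$,
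$$({\rm a}_i)\quad\sum_e\E\,(F_i)_{ee}^2=o(n),\qquad\qquad({\rm b}_i)\quad\sum_e\E|(\partial_eF_i){\bf e}|^2=o(n).$$
Note that fixing one bit multiplies the expectation of a nonnegative function by at most $1/(1-p)$. The claim $({\rm a}_0)$ follows from (\ref{J2}).

By the product rule, $\partial_eF_i$ is a sum of terms containing $\partial_eJ$ and of terms $-p^{-1}F_{i'}{\bf e}{\bf e}^\top F_{i''}$ with $i'+i''=i-1$. In each factor the bit $\xi_e$ is fixed. Hence (\ref{J1}) and $({\rm a}_0),\ldots,({\rm a}_{i-1})$ imply $({\rm b}_i)$.

For $i\ge1$, let $N$ be the diagonal part of $F_i$. Then
$$\sum_e(F_i)_{ee}^2={\rm tr}(NJAF_{i-1})=\sum_ea_ef_e,\qquad f_e=(F_{i-1}{\bf e})\cdot(NJ{\bf e}).$$
We have $\E a_ef_e=-(1-p)\E\,\partial_ef_e$. Since $N$ is diagonal,
$$|\partial_ef_e|\le C\Big(|(\partial_eF_{i-1}){\bf e}|+\|\partial_eJ\|_\op+|\partial_eF_i|\max_{e'}|J_{e'e}|\Big),$$
where the last $J$ is evaluated at $\xi_e=0$. By (\ref{J1}), $\E|\partial_eF_i|^2=O(1)$. So $({\rm b}_{i-1})$, (\ref{J1}) and (\ref{J2}) imply $({\rm a}_i)$. This proves both claims.

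Finally, $|(AJ)^{i+1}|^2=\sum_ea_e^2|F_i{\bf e}|^2$. By $({\rm b}_i)$, its expectation equals $\varrho\,\E|F_i|^2+o(n)$. Since $|F_i|\le|(AJ)^i|$, the lemma follows by iteration.
\end{proof}

\begin{theorem}\label{tnn}
Fix a noise-driven process, and observe its entries independently with a fixed probability $p\in(1/2,1)$. Let $\Z_\star$ be any measurable choice of a minimizer of (\ref{plain}), even one made with knowledge of $\G$. Then
$$\liminf_{m_3\to\infty}R_2(\Z_\star)\ge R_2^\lin .$$
\end{theorem}
\begin{proof}
Suppose that $\|\Z_\star-\G\|\le r<R_2^\lin$ along a subsequence.

\emph{Passing to Gaussian data.} For $0<s<1$, put
$$h_s(x)=\max_{\|y\|_\op\le1}\big(y\cdot x-s^2|y|^2/2\big).$$
Then $\|x\|_*-s^2d\le h_s(x)\le\|x\|_*$. The gradient of $h_s$ is the maximizing $y$, and it is $s^{-2}$-Lipschitz and phase-equivariant. For $c=0,1$, let $\Z^c$ minimize
$$\sum_kh_s(\hat Z_k)+s|\Z-c\,\G|^2\quad\text{s.t.}\quad P_\Omega\Z=P_\Omega\G .$$
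The objective is smooth and strongly convex. So $\Z^c$ is the fixed point of a projected gradient step of the form (\ref{step}), with $\G$ in the initial list if $c=1$.

Comparing with $\Z_\star$ and using ${\rm TNN}(\Z^c)\ge{\rm TNN}(\Z_\star)$, we get $\|\Z^c-c\,\G\|^2\le\|\Z_\star-c\,\G\|^2+s$. From now on let $\Z^c$ be computed from $\Gamma$. By (\ref{equiv}), along the subsequence,
\begin{equation}\label{upper}
\limsup\|\Z^1-\Gamma\|^2\le r^2+s,\qquad\limsup\|\Z^0-\Gamma\|\le3\sigma+1 .
\end{equation}
Below, $n$ is large, and the constants in $O(\cdot)$ do not depend on $s$.

\emph{The difference is nearly fixed by $J$.} Put $\mathcal D=\Z^1-\Z^0$ and $\hat Y_k=\nabla h_s(\hat Z_k^0)$, and define $J$ from $\Y$. We have $P_\Omega\mathcal D=0$, and $\Y+2s\Z^0$ is supported on $\Omega$. Hence $\langle\Y,\mathcal D\rangle=O(s)$. By optimality of $\Z^1$,
$$\frac1{nd}\E\sum_kh_s(\hat Z_k^1)\le\frac1{nd}\E\sum_kh_s(\hat Z_k^0)+O(s)\le\langle\Y,\Z^0\rangle+O(s).$$
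Therefore
\begin{equation}\label{gap}
\frac1{nd}\,\E\,{\rm TNN}(\Z^c)-\langle\Y,\Z^c\rangle=O(s),\qquad c=0,1 .
\end{equation}

Let $x=\sum_i\lambda_iu_iv_i^*$ be a singular value decomposition, and let $\|y\|_\op\le1$. Then $yx^*y=\sum_i\lambda_i(yv_i)(y^*u_i)^*$. Both $|yv_i-u_i|^2$ and $|y^*u_i-v_i|^2$ are at most $2(1-{\rm Re}\,u_i^*yv_i)$. By the Cauchy--Schwarz inequality,
$$|x-yx^*y|^2\le8\|x\|_*\big(\|x\|_*-y\cdot x\big).$$
With (\ref{gap}), this shows that $\mathcal B=(I-J)\mathcal D$ satisfies $n^{-1}\sum_k\E|\hat B_k|=O(s^{1/2})$. Since $\|\mathcal B\|=O(1)$, interpolation gives
\begin{equation}\label{small}
\Big(n^{-1}\sum_k\E|\hat B_k|^{4/3}\Big)^{3/4}=O(s^{1/4}).
\end{equation}

\emph{The difference cannot reduce the error.} Let $\mathcal F$ be generated by $\Omega$ and $P_\Omega\Gamma$, and put $\mathcal E=\Gamma-\E[\Gamma|\mathcal F]$. Then $\|\mathcal E\|\ge R_2^\lin$. Take $\Gamma'$ as in the proof of Theorem \ref{gauss}, with $\|\Gamma-\Gamma'\|\le\eta$. It has finite memory, so its covariance matrix is at most $C_\eta I$. Put
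$$\V_0=\Gamma'-\E[\Gamma'|\mathcal F],\qquad\V_i=(AJ)^i\V_0 .$$
Then $\|\mathcal E-\V_0\|\le\eta$. The operators $A,J$ are $\mathcal F$-measurable. So, given $\mathcal F$, each $\V_i$ is centered Gaussian with covariance at most $C_{\eta,i}I$, and its Fourier slices have bounded fourth moments. By Lemma \ref{free}, $\limsup\|\V_j\|^2\le C_\eta\varrho^j$.

Since $A\mathcal D=\mathcal D$, we have $\langle\mathcal D,\V_i\rangle-\langle\mathcal D,\V_{i+1}\rangle=\langle\mathcal B,\V_i\rangle$. Sum over $i<j$, and use (\ref{small}) with H\"older's inequality. This gives
$$\limsup|\langle\mathcal D,\mathcal E\rangle|\le O\big(\eta+C_\eta^{1/2}\varrho^{j/2}\big)+C'_{\eta,j}\,s^{1/4}.$$
The right side can be made arbitrarily small by choosing $\eta$, then $j$, then $s$. As $\Z^0$ is $\mathcal F$-measurable,
$$\|\Gamma-\Z^1\|\,\|\mathcal E\|\ge\langle\Gamma-\Z^1,\mathcal E\rangle=\|\mathcal E\|^2-\langle\mathcal D,\mathcal E\rangle .$$
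Thus $\|\Gamma-\Z^1\|\ge R_2^\lin-|\langle\mathcal D,\mathcal E\rangle|/R_2^\lin$, which contradicts (\ref{upper}).
\end{proof}

\section{A parallel algorithm and examples}\label{ex}

\subsection{Algorithmic description}
The mean square bound can be approached without knowing the law of the data. The following scheme is classical regression imputation \cite{Buck}; linear prediction was applied to network monitoring in \cite{CKC}.

\medskip
\noindent\rule{\textwidth}{1pt}
\textbf{Blockwise Linear Interpolation}\\
\noindent\rule{\textwidth}{0.5pt}
\textbf{Input:} $\Omega$, $P_\Omega\G$ and a run length $\ell$.\\
1. Cut $\G$ into runs of $\ell$ slices, viewed as vectors in $\mathbb{R}^{\ell d}$. Fill the missing entries of leftover slices with zeros.\\
2. Average each coordinate, and each product of two coordinates, over the runs in which it is observed. Empty averages are zero. Call the results $\bar{\bf g}$ and $\bar Q$.\\
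3. Let $\bar\Sigma$ be the positive semidefinite part of $\bar Q-\bar{\bf g}\bar{\bf g}^\top$.\\
4. For each run ${\bf g}$ with observed set $O$, take the missing coordinates from $\bar{\bf g}+\bar\Sigma_{\cdot O}(\bar\Sigma_{OO}+n^{-1/4}I)^{-1}({\bf g}-\bar{\bf g})_O$.\\
\noindent\rule{\textwidth}{1pt}
\medskip

If the runs are distributed among processors, the only communication is one global summation of $O(\ell^2d^2)$ numbers in Step 2. This count does not depend on $m_3$.

\begin{proposition}\label{alg}
Fix a bounded process of finite memory, a pattern law and $\ell$. Suppose any two positions of a slice are observed together with positive probability. Then the error $R_2$ of the algorithm tends to $R_2^\lin(\ell)$ as $m_3\to\infty$. This limit is arbitrarily close to $R_2^\lin$ for suitable $\ell$, and equals it if $w=1$.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the covariance of a run. The runs are bounded and finitely dependent, and each average has a binomial number of terms with positive success probability. Hence $\bar{\bf g}$ and $\bar\Sigma$ have $L^2$ errors $O(n^{-1/2})$.

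Put $\tau=n^{-1/4}$ and $F=\Sigma_{\cdot O}(\Sigma_{OO}+\tau I)^{-1}$. Then $F$ tends to the optimal coefficient $\Sigma_{\cdot O}\Sigma_{OO}^+$. The coefficient in Step 4 differs from $F$ by
$$\big[(\bar\Sigma-\Sigma)_{\cdot O}-F(\bar\Sigma-\Sigma)_{OO}\big](\bar\Sigma_{OO}+\tau I)^{-1},$$
which is $O(n^{-1/4})$ in $L^2$. There are finitely many sets $O$, so the convergence follows. For $w=1$, averaging an interpolator over the other slices shows that $R_2^\lin(\ell)$ does not depend on $\ell$.
\end{proof}

\begin{remark}
{\rm For a fixed process with $w=1$, the infimum of the asymptotic error $R_2$ over all methods of bounded complexity is exactly $R_2^\lin$. Indeed, let $\Sigma$ be the covariance of a slice. Minimize $\sum_t(Z_t-\E G_0)\cdot(\Sigma+\tau I)^{-1}(Z_t-\E G_0)$ subject to $P_\Omega\Z=P_\Omega\G$. This is one step (\ref{step}) with linear maps, and its error tends to $R_2^\lin$ as $\tau\to0$.}
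\end{remark}

\subsection{Sharpness}
Let $m_1=m_2=m$, and observe entries independently with a fixed probability $p\in(0,1)$. Let $u_i,v_i$ be independent and uniform on $\{-1,1\}^m$. Let $\Z_{\rm th}$ be obtained by soft thresholding the singular values of the Fourier slices of $p^{-1}P_\Omega\G$ at level $\lambda=C_1\sqrt m/p$, for a large absolute constant $C_1$. This is a one-step method of order $m$.

\begin{proposition}\label{sharp}
(1) Let $G_t=u_tv_t^\top$. If $m_3/m\to\infty$, then every method of bounded complexity and order $m$ has NMAE at least $1-o(1)$.

(2) For the same data, $R_2(\Z_{\rm th})^2\le C_p\,m_3/m$. So the NMAE of $\Z_{\rm th}$ tends to $0$ if $m_3/m\to0$.

(3) Let $m_3=N^2$ and $G_{Ni+j}=u_iv_j^\top$ for $0\le i,j<N$. Then $R_2(\Z_{\rm th})^2\le C_p/m$ for every $N$.
\end{proposition}
\begin{proof}
(1) The data have memory $1$ and are $256$-regular by Lemma \ref{hyper}. Their entries are centered, uncorrelated and equal to $\pm1$. If $f$ is an affine function of entries other than $\G_e$, then
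$$\E|\G_e-f|\ge\E\,\G_e(\G_e-f)=1.$$
So $R_1^\lin=R_1(0)=1-p$, and Theorem \ref{finite} applies.

(2), (3) The Fourier slices have rank at most $r$, where $r=m_3$ in (2). In (3) we have $r=1$, since
$$\hat G_k=N^{-1}\Big(\sum_i\omega^{kNi}u_i\Big)\Big(\sum_j\omega^{kj}v_j\Big)^\top.$$
Given $\G$, the $k$th Fourier slice $E_k$ of $p^{-1}P_\Omega\G-\G$ has independent centered entries with sub-Gaussian norm $O(1/p)$. Hence $\|E_k\|_\op\le\lambda$ with probability at least $1-4e^{-m}$ \cite[Theorem 4.4.5]{Ver}.

On this event the thresholded slice has rank at most $r$, and lies within $2\lambda$ of $\hat G_k$ in spectral norm. So its squared error is at most $8r\lambda^2$. Off this event the error is at most $\lambda\sqrt m+|E_k|$, which contributes $O_p(1)$ to the expected square. Sum over $k$ and divide by $nm^2$.
\end{proof}

\begin{remark}
{\rm In (1), a slice is determined by its own observed entries whenever their bipartite graph is connected. This has probability tending to one as $m\to\infty$. So completing the slices one at a time is almost exact, while on long tubes the t-product methods do no better than filling in zeros, even at $p=0.99$.

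The data in (3) have the same slice distribution, mean and covariance as those in (1). Hence the assumption on the dependence between slices cannot simply be dropped. A product structure between origins and destinations, listed in lexicographic order, is a feature that the arrangement of \cite{LYQX} can exploit and linear interpolation cannot.}
\end{remark}

\section{Conclusion}\label{con}
On long noise-driven tubes, the mean square error of a Lipschitz t-product method of bounded complexity depends asymptotically only on second order statistics. Such a method therefore cannot improve on linear interpolation, and neither can exact tensor nuclear norm minimization under uniform sampling with $p>1/2$. Under the assumptions of Proposition \ref{alg}, a scheme with one global summation asymptotically matches or improves on all of them, up to any prescribed tolerance.

The rate in Theorem \ref{finite} is logarithmic, so we make no numerical claim about a particular dataset. Our results do not cover undamped generalized inverses, data-dependent rank adjustment, nonlinear operations on individual entries, or global minimizers of the nonconvex model (\ref{source}). We do not know whether Theorem \ref{tnn} holds for $p\le1/2$.

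\end{document}
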